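# The Aggregated Supremal Test for Gaussian Mixtures with Unrestricted Mean and Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baudry, Broniatowski and Thommeret test one mixture component against two by maximising a standardised estimator of the mixing proportion over the parameter of the second component. Under regularity conditions, they obtain the supremum of a Gaussian process as the null limit. We determine the null limit for the two-component Gaussian mixture in $\mathbb R^d$, with no restriction on the mean or the covariance matrix of the second component, for the modified Kullback–Leibler divergence. In this model the regularity conditions fail and the likelihood ratio statistic is infinite. The squared statistic, centred by $2d\log n$ and explicit lower order terms, has a Gumbel limit. This holds whether the first component is known or estimated. When it is known, the test attains the minimax detection threshold, including its constant.

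**Keywords:** Non-regular models · Statistical test aggregation · Heteroscedastic Gaussian mixtures · Gumbel distribution

## 1 Supremal Divergence Estimators and Tests of Homogeneity

The divergence $D_\varphi(Q,P)=\int\varphi(dQ/dP)\,dP$ has a dual representation as a supremum. Maximising its empirical version gives the supremal estimators of [7]. For a mixture $(1-\pi)f_1(\cdot;\theta_1)+\pi f_2(\cdot;\theta_2)$, [3] test $H_0:\pi^*=0$ with
$$T_n=\sup_{\theta_2\in\Theta_2}\sqrt{n/a_n(\theta_2)}\;\hat\pi(\theta_2),$$
where $\hat\pi(\theta_2)$ is the supremal estimator and $a_n(\theta_2)$ is its sandwich variance. Their Theorem 5 states that, under regularity conditions, $T_n$ converges to the supremum of a Gaussian process.

These conditions exclude the Gaussian mixture with free mean and covariance. There, the Fisher information for $\pi$ vanishes at $\theta_2=\theta_1$ and is infinite for wide components. Narrow components make the likelihood unbounded [14]. Nevertheless $T_n$ remains finite, and we prove that
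$$\mathbb P\Big(T_n^2\le 2d\log n+\tfrac{d^2-9d-2}{2}\log(2d\log n)+2\log C_d+2z\Big)\longrightarrow\exp(-e^{-z})$$
for an explicit constant $C_d$. No penalty, variance floor, compactness assumption or sample splitting is used. The limit is produced by components concentrated within about $(\log n)^3/n$ of a hyperplane.

To our knowledge, no limit law was available for a Wald, score or likelihood ratio statistic aggregated over this whole model without a penalty. The theory of [9] allows singular information, but requires a tight score process. For unbounded means in dimension one with known variance, the likelihood ratio grows like $\log\log n$ and has a Gumbel limit [10, 4, 15]. See [1] for its power and [18] for one-parameter exponential families. Infinite information is treated in [2] for a fixed second component. For unequal variances, the EM tests of [8, 13] rely on penalties, and universal inference [19] splits the sample.

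The closest results concern scan statistics. [12] showed that skewness can make windows of $(\log n)^3$ observations dominate a multiscale scan, and [20] deduced a Gumbel limit for studentised counts of intervals. The same mechanism operates here, for a nonlinear estimator, anisotropic kernels, and scores which may have few moments. The invariant geometry of Gaussian kernels is used in [17], and exponential tilting of local maxima in [16]. We borrow both ideas.

We treat only the modified Kullback–Leibler (KLm) divergence, whereas [3] allow a general $\varphi$ in regular models. When $\theta_1$ is known, our statistic is exactly theirs. When it is unknown, we estimate it once under $H_0$, because the joint information matrix of [3] is singular at $\theta_2=\theta_1$.

## 2 Notation and Hypotheses

Let $\Theta_2$ be the set of all $t=(\mu,\Sigma)$ with $\mu\in\mathbb R^d$ and $\Sigma$ positive definite. Its dimension is $D=d(d+3)/2$. Let $f_t$ be the density of $\mathcal N(\mu,\Sigma)$, and write $|\Sigma|$ for the determinant.

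Under $H_0$, $X_1,\dots,X_n$ are i.i.d. with density $f=f_{\theta_1^*}$, law $P$ and empirical measure $P_n$. Let $\tilde\theta_1$ be any estimator with $\sqrt n(\tilde\theta_1-\theta_1^*)=O_P(1)$, possibly $\theta_1^*$ itself. Write $\tilde f$ and $\tilde P$ for the corresponding density and law. Fix $b\in(0,1)$ and put $g_{\pi,t}=(1-\pi)\tilde f+\pi f_t$.

For the KLm divergence, the supremal estimator is $\hat\pi(t)\in\arg\max_{[0,b]}P_n\log g_{\pi,t}$. Since $g_{\pi,t}$ is affine in $\pi$, the sandwich variance is $1/P_n\psi^2$, with $\psi=(f_t-\tilde f)/g_{\hat\pi(t),t}$. The statistic therefore takes the following form.

**Definition 1.** *Let $T_n=\sup_{t\in\Theta_2}T_n(t)$, where*
$$T_n(t)=\Big(\sum_iV_i^2\Big)^{1/2},\qquad V_i=1-\frac{\tilde f(X_i)}{g_{\hat\pi(t),t}(X_i)}.$$

By concavity, allowing negative $\pi$ as in [3] would not change $T_n$. The vector $(V_i)$ is the same for all maximisers, so $T_n(\cdot)$ is continuous. It vanishes at $\tilde\theta_1$.

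As $\pi$ denotes a proportion, we write $\varpi=3.14159\ldots$. Define
$$C_d=\frac{3^{3d(d+1)/2}\,\varpi^d\,(2d-1)!\;B_d}{2^{d^2+D-2}\,(2\varpi)^{(D+1)/2}\,d^{d/2}\,\Gamma(d/2)},\qquad B_d=\int_{0<Y<I}|I-Y|^{d+1/2}\prod_{i\le j}dY_{ij}.$$
The integral is over symmetric matrices of order $d-1$, with $B_1=1$. Thus $C_1=27/(4\sqrt2\,\varpi)$. Put
$$c_n=2d\log n+(D-1-6d)\log(2d\log n)+2\log C_d.$$
Fix $z\in\mathbb R$, and let $u=(c_n+2z)^{1/2}$ and $U=u^2/2$. Then
$$n^du^{D-1-6d}e^{-U}\to e^{-z}/C_d.\tag{1}$$

Throughout, $n$ is large and "w.h.p." means with probability tending to one. The constants $c,C>0$ may depend on fixed auxiliary parameters, but the exponent in $u^C$ never depends on the order of a moment.

By affine equivariance we take $\theta_1^*=(0,I)$. W.h.p., the sample lies in $\mathcal B=\{|x|\le2u\}$ and
$$(P+\tilde P)(\mathcal B^c)\le n^{-3},\qquad\sup_{\mathcal B}|\tilde f/f-1|\le\frac{u^3}{\sqrt n},\qquad P(\tilde f/f-1)^2\le\frac{\log^2u}{n}.\tag{2}$$

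**Geometry of the model.** If $M=\beta I+(1-\beta)\Sigma$ is positive definite, then
$$\int f_t^\beta f^{1-\beta}=|\Sigma|^{(1-\beta)/2}|M|^{-1/2}\exp\{-\tfrac12\beta(1-\beta)\mu^TM^{-1}\mu\}.\tag{3}$$

Equip $\Theta_2$ with one quarter of the Fisher metric. Affine maps act transitively by isometries, and $d\mathrm{vol}=2^{-D-d/2}|\Sigma|^{-(d+2)/2}d\mu\,d\Sigma$.

Let $\sigma^2$ be the smallest eigenvalue of $\Sigma$, let $\mathbf e$ be its axis, and let $\Sigma'$ be the restriction of $\Sigma$ to $\mathbf e^\perp$. Then $d\Sigma=|\Sigma'-\sigma^2I|\,d\sigma^2\,d\mathbf e\,d\Sigma'$, where $d\mathbf e$ has total mass $\varpi^{d/2}/\Gamma(d/2)$. With $\lambda=n|\Sigma|^{1/2}$, this gives
$$d\mathrm{vol}=2^{1-D-d/2}\,n^d\,|I-\sigma^2\Sigma'^{-1}|\,\lambda^{-d-1}\,d\lambda\,d\mathbf e\,d\Sigma'\,d\mu.\tag{4}$$
The determinant here lies in $[0,1]$. For $d=1$, $\Sigma'$ is absent.

Derivatives and cubes are taken in the affine images of one fixed small chart around $(0,I)$. Cubes of any small side cover $\Theta_2$ with bounded overlap. In these charts, for $|\alpha|\ge1$,
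$$|\partial^\alpha\log f_t(x)|\le C\zeta_t(x),\qquad\zeta_t(x)=1+(x-\mu)^T\Sigma^{-1}(x-\mu).$$

The affinity $\rho(s,t)=\int\sqrt{f_sf_t}$ is invariant. At $s=t$, its gradient in $s$ is zero and its Hessian is $-I$. Moreover,
$$\rho(s,t)\le Ce^{-c\,\mathrm{dist}(s,t)},\qquad|\partial_s^\alpha\partial_t^{\alpha'}\rho|\le C\sqrt\rho,\qquad\mathrm{vol}\,B(t,L)\le Ce^{CL}.\tag{5}$$
For the first bound, join $(0,I)$ to $(\mu,\Sigma)$ through $(0,I+\Sigma)$ and $(\mu,I+\Sigma)$. By (3), this path has length at most $C(1-\log\rho)$. The second bound follows from the Cauchy–Schwarz inequality. The third holds in every homogeneous Riemannian manifold.

**Probabilistic tools.** We use Rosenthal's inequality: for i.i.d. $Y_i$ and $k\ge2$,
$$\Big\|\sum(Y_i-\mathbb EY_i)\Big\|_k\le C\{(n\mathbb EY_1^2)^{1/2}+(n\mathbb E|Y_1|^k)^{1/k}\}.$$

On a cube $\mathcal C\subset\mathbb R^N$ of side $\delta$, the fundamental theorem of calculus in each coordinate gives
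$$\sup_{\mathcal C}|F|\le\delta^{-N}\sum_{\alpha\in\{0,1\}^N}\delta^{|\alpha|}\int_{\mathcal C}|\partial^\alpha F|.\tag{6}$$
Thus moments of a random field and of its derivatives control the moments of its supremum. Taking $\delta=1/u$, and for $F$ a smooth step function of a field $H$, also gives
$$\mathbf 1\{\sup_{\mathcal C}H\ge U-1\}\le Cu^N\int_{\mathcal C}\mathbf 1\{H\ge U-2\}(1+\Delta)^N,\qquad\Delta=\sum_{1\le|\alpha|\le N}\frac{|\partial^\alpha H|}{u^{|\alpha|}}.\tag{7}$$

**Lemma 1.** *Consider the sets $A=\{q\in J\}$, where $q$ is a polynomial of degree at most two and $J$ is an interval. W.h.p., all of them satisfy $nP_n(A)\le2nP(A)+Cu^2$, and those with $nP(A)\le1$ satisfy $nP_n(A)\le Cu^2/\log u$.*

*Proof.* The class is Vapnik–Chervonenkis, so its shatter coefficient $s(n)$ is polynomial. The first claim follows from the relative deviation inequality [5, Theorem 5.1],
$$\mathbb P\Big(\sup_A\frac{P_nA-PA}{\sqrt{P_nA}}>\varepsilon\Big)\le4s(2n)e^{-n\varepsilon^2/4}.$$
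For the second, enlarge the sample to size $n\lceil\log n\rceil$. By the first claim, w.h.p. every $A$ with $nP(A)\le1$ contains at most $C\log n$ of these points. The original sample is a uniformly chosen subset of the enlarged one. It therefore contains at least $j$ points of a given such set with conditional probability at most $C^j/j!$. Sum over the $n^{O(1)}$ traces, with $j$ a large multiple of $\log n/\log\log n$. ∎

Integrating over level sets, we also have $nP_np\le2nPp+Cu^2$ for all monotone $[0,1]$-valued functions $p$ of a quadratic polynomial.

**Lemma 2.** *Let $Y_n\in\mathbb R^N$ be a sum of $n$ i.i.d. vectors whose third absolute central moments sum to $O(1)$. Assume that $\mathbb EY_n=O(1)$ and $u^{-2}\mathrm{Cov}(Y_n)\to I$. Then $(2\varpi u^2)^{N/2}\mathbb P(Y_n\in\cdot)$ converges vaguely to Lebesgue measure, and is uniformly bounded on unit cubes.*

*Proof.* We follow the classical argument of [6, Chapter 10]. The Lyapunov ratio is $O(u^{-3})$. Hence the characteristic function $\phi_n(s)$ of $Y_n/u$ tends to $e^{-|s|^2/2}$, and its modulus is at most $e^{-|s|^2/4}$ for $|s|\le cu^3$. If $F$ is continuous and integrable and $\hat F$ has compact support, then
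$$u^N\mathbb EF(Y_n)=(2\varpi)^{-N}\int\hat F(s/u)\phi_n(s)\,ds\to(2\varpi)^{-N/2}\int F.$$
The left side is bounded uniformly over translates of $F$. Choose such an $F>0$, apply the convergence to $F(y)e^{is\cdot y}$, and use Lévy's continuity theorem. ∎

## 3 Localisation of the Supremal Divergence Estimator

We first find the components at which $T_n(t)$ can reach $u$. For given $(\pi,t)$, put
$$w(y)=\frac y{1+y},\qquad h=w+\frac{w^2}2,\qquad y=\pi\frac{f_t}f,\qquad W=w(y),$$
$$H(\pi,t)=\sum_ih(y(X_i))-n\pi.$$
A subscript $i$ denotes evaluation at $X_i$.

**Proposition 1.** *W.h.p., uniformly over all $t$ with $T_n(t)=u$, the value $\pi=\hat\pi(t)$ satisfies $H(\pi,t)=U+o(1)$ and*
$$1\le n\pi\le\min(u^{-4}\sqrt n,\;Cu^6\lambda),\qquad|\mu|\le u^6,\qquad\Sigma\le u^9I.\tag{8}$$

*Proof.* Let $q=\log(f_t/\tilde f)$ and $Y=\pi(e^q-1)$, so that $V=w(Y)$. We have $\sum V_i^2=u^2$. The first order condition is $\sum V_i\ge0$, with equality if $\pi<b$.

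*Step 1: $\pi<u^2/\sqrt n$.* Suppose otherwise. At least $3n/4$ observations satisfy $|V_i|\le2u/\sqrt n$, and hence $|q(X_i)|\le\delta:=4u/(\pi\sqrt n)\le4/u$. By Lemma 1, $P(|q|\le\delta)\ge1/3$. By compactness of the unit sphere of quadratic polynomials, the coefficient norm of $q$ is at most $C\delta$.

The map $q\mapsto\sqrt n(P_n-\tilde P)e^q$ vanishes at $0$. By (6) and (2), w.h.p. its gradient is at most $C\log u$ on a fixed small cube around $0$. Hence $\sum Y_i\le Cu\log u$. This contradicts
$$\sum Y_i=\sum V_i+\sum V_i^2(1+Y_i)\ge(1-b)u^2.$$

*Step 2: bounds on $t$.* Now $\sum V_i=0$. The function $p=\pi f_t/g_{\pi,t}=\pi+(1-\pi)V$ takes values in $[0,1]$, and
$$\sum p_i=n\pi,\qquad\sum p_i^2=n\pi^2+(1-\pi)^2T_n(t)^2.\tag{9}$$
In particular, $n\pi\ge\sum p_i^2\ge u^2/2$.

If $nPp\le1/u$, Lemma 1 would give $n\pi\le Cu^2$ and $\sum p_i^2\le nP_n(p>1/u)+n\pi/u=o(u^2)$. Therefore $nPp>1/u$, and Lemma 1 gives $n\pi\le Cu^3nPp$. Since $p\le2\pi f_t/f$ on $\mathcal B$, we get
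$$nPp\le3n\pi\int_{\mathcal B}f_t,\qquad nPp\le nP\sqrt p\le C\sqrt{n\pi\lambda}.$$
The second bound gives $n\pi\le Cu^6\lambda$. The first gives $\int_{\mathcal B}f_t\ge cu^{-3}$. This forces $\Sigma\le Cu^8I$, and then $|\mu|\le u^6$ by Chebyshev's inequality.

*Step 3: $\pi\le u^{-4}/\sqrt n$.* Suppose otherwise. Hölder's inequality, (9) and Lemma 1 give
$$(n\pi)^3\le\Big(\sum p_i^2\Big)\Big(\sum\sqrt{p_i}\Big)^2\le Cu^4(n\pi\lambda+u^4).$$
So $|\Sigma|^{1/2}\ge cu^{-12}$, and the coefficients of $q$ are at most $u^C$. Thus $(\log\pi,q)$ lies in a deterministic box covered by $u^C$ unit cubes.

On this box put $\bar V=w(\pi(e^q-1))\mathbf 1_{\mathcal B}$ and $\bar v^2=nP\bar V^2$, and define
$$\Xi_j=(1+\bar v^2)^{-1/2}\,n(P_n-P)\bar V^j,\qquad j=1,2.$$
We have $|\bar V|\le1$, $|\partial^\alpha\bar V|\le u^C(|\bar V|+\pi)$ and $n\pi^2\le Cu^4$. Rosenthal's inequality gives $\|\Xi_j\|_k\le C_k$ and $\|\partial^\alpha\Xi_j\|_k\le C_ku^C$.

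Apply (6) to $\Xi_j^k$, with $k$ even. Each term has at most $D+2$ differentiated factors, so $\mathbb E\sup\Xi_j^k\le C_ku^C$ with an exponent independent of $k$. Hence $\sup|\Xi_j|\le\sqrt u$ w.h.p.

At the point under consideration $\tilde PY=0$, so $\tilde PV=-\tilde P[V^2(1+Y)]$. By (2), $nP\bar V\le-\bar v^2/2+\bar v\log u+1$. The equation $\sum V_i=0$ then forces $\bar v\le C\sqrt u$. Consequently $\sum V_i^2\le\bar v^2+\sqrt u(1+\bar v)\le Cu$, a contradiction.

*Step 4: the value of $H$.* For every $\pi\le u^{-4}/\sqrt n$ and every $t$, (2) gives
$$p_i=W_i\{1+O(u^3/\sqrt n)\}.\tag{10}$$
When such a $\pi$ equals $\hat\pi(t)$, (9) therefore gives
$$\sum W_i=n\pi+o(1),\qquad\sum W_i^2=T_n(t)^2+o(1).\tag{11}$$
Hence $H(\pi,t)=U+o(1)$. ∎

For $R\ge2$, define the *critical window* $\mathcal K_R$ by
$$R^{-1}\le\lambda/u^6\le R,\qquad|\mu|\le R,\qquad R^{-1}I\le\Sigma'\le(\tfrac32-R^{-1})I.$$
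For $t\in\mathcal K_R$, the function $f_t^2/f$ is proportional to the Gaussian density with parameter
$$t^\sharp=(m,S),\qquad m=2(2I-\Sigma)^{-1}\mu,\qquad S=\Sigma(2I-\Sigma)^{-1}.$$
Choose $\pi_t$ so that $y_t=\pi_tf_t/f$ satisfies $nPy_t^2=u^2$. Then $y_t=un^{-1/2}(f_{t^\sharp}/f)^{1/2}$. There is $\eta=\eta(R)\in(0,1)$ such that, for every $k$,
$$nP[y_t^\beta\zeta_{t^\sharp}^k]\le Cu^{6-2\beta},\qquad1\le\beta\le3+\eta.\tag{12}$$
For $k=0$ this follows from (3). The weights change only the constant, because $y_t^\beta f$ is proportional to a Gaussian density with covariance comparable to $S$ and mean at bounded Mahalanobis distance from $m$.

**Proposition 2.** *Let $E_R$ be the event that $H(\pi,t)\ge U-1$ at some point which satisfies (8) and lies outside $\{t\in\mathcal K_R,\ \frac14\le\pi/\pi_t\le4\}$. Then $\lim_{R\to\infty}\limsup_n\mathbb P(E_R)=0$.*

*Proof.* Cover these points by cubes of side $1/u$ in $(\log\pi,t)$. On the cubes, (8) holds up to constant factors. By (7),
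$$\mathbb P(E_R)\le Cu^{D+1}\int J\,d\log\pi\,d\mathrm{vol},\qquad J=\mathbb E\big[\mathbf 1\{H\ge U-2\}(1+\Delta)^{D+1}\big],\tag{13}$$
where the integral is over the union of the cubes.

*Step 1: change of measure.* Let $r(y)=1+y-e^{h(y)}$. Since $\log(1+y)-h(y)=\sum_{j\ge3}w(y)^j/j$, we have for $y\ge0$
$$0\le r\le y,\qquad r\asymp\min(y,y^3),\qquad r=y^3/3+O(y^4),\qquad0\le yr'\le Cr.$$
Put $v^2=nPW^2$ and $\gamma=nPr(y)$. Let $Q$ have $P$-density proportional to $e^{h(y)}$; this density is bounded above and below. Write $\mathbb E_Q$ for expectation under an i.i.d. sample from $Q$.

Since $Pe^{h(y)}=1+\pi-\gamma/n$ and $n\pi^2\to0$, every $F\ge0$ satisfies
$$\mathbb EF=e^{-\gamma+o(1)}\,\mathbb E_Q[e^{-H}F].\tag{14}$$
From $he^h-y=W^2/2+O(r)$ and Rosenthal's inequality,
$$\mathbb E_QH=v^2/2+O(1+\gamma),\qquad\|H-\mathbb E_QH\|_{k,Q}\le C(1+v).\tag{15}$$

Next, $\mathbb E_Q\partial^\alpha H=nP[e^{h(y)}\partial^\alpha h(y)-\partial^\alpha y]+o(1)$. For $|\alpha|=1$, the integrand is $-\partial^\alpha r(y)=O(r\zeta_t)$. For $|\alpha|\ge2$, it is $O((W^2+r)\zeta_t^{|\alpha|})$. Since $|\partial^\alpha h(y)|\le CW\zeta_t^{|\alpha|}$, the centred $L^k(Q)$ norm of $\partial^\alpha H$ is at most $C(1+nP[W^2\zeta_t^{k|\alpha|}])^{1/2}$.

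Finally, $P[y\zeta_t^k]\le C\pi$ and $W^2\le C\sqrt{ry}$. Hölder's inequality therefore gives, for every $\varepsilon\in(0,1)$,
$$nP[r\zeta_t^k]\le C\gamma^{1-\varepsilon}(n\pi)^\varepsilon,\qquad nP[W^2\zeta_t^k]\le Cv^{2-2\varepsilon}(\gamma n\pi)^{\varepsilon/2}.\tag{16}$$

Call $(\pi,t)$ *typical* if $\gamma\le u$ and $u/2\le v\le2u$.

*Step 2: atypical points.* By (16) and $\gamma\le n\pi$, we have $\|\Delta\|_{k,Q}\le C(1+v^2+\gamma)(n\pi)^\varepsilon$. The Cauchy–Schwarz inequality, (14) and (15) give, for every $k$,
$$J\le Ce^{-U-\gamma}(1+v^2+\gamma)^{D+1}\sqrt{n\pi}\,\Big(1+\frac{|\mathbb E_QH-U|}{1+v}\Big)^{-k}.$$
Take $C'$ large and distinguish three cases.

- If $v^2\ge C'(u^2+\gamma)$, the last factor is $O(v^{-k})$.
- Otherwise, if $\gamma>u$, the factor $e^{-\gamma}$ dominates all powers of $u$, $v$ and $\gamma$.
- At the remaining atypical points, $v\le Cu$ and $|\mathbb E_QH-U|\ge u^2/4$.

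Thus $J\le Ce^{-U}u^{-k}\sqrt{n\pi}$ at all atypical points, for every $k$. By (8) and (4), their contribution to (13) is at most
$$Cu^{C-k}n^de^{-U}\int_{cu^{-6}}^\infty\lambda^{-d-1/2}\,d\lambda.$$
For large $k$, this tends to zero by (1).

*Step 3: typical points have $\Sigma\le3I$.* Suppose that $\Sigma$ has an eigenvalue larger than $3$. Consider a line parallel to its axis, with coordinate $s$, and let $\phi$ be the standard normal density. On this line $\log y$ is quadratic, with second derivative at least $2/3$.

By symmetry, assume that its minimiser $s_0$ is nonpositive. Then the half-line $s\ge s_0$ carries at least half of $\int_{y\le1}y^2\phi$. If this integral is nonzero, let $y(s_0+l)=1$ with $l>0$. On that half-line, $(\log(y^2\phi))'\ge(s-s_0)/3$. Hence
$$\int_{y\le1}y^2\phi\le2\phi(s_0+l)\min(l,6/l)\le C\int_{s_0+l}^\infty\phi,$$
where the last step uses Mills' bound and $s_0+l\le l$. Integrating over the lines gives $v^2\le CnP(y>1)\le C\gamma$. This is impossible at a typical point.

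*Step 4: the size of $\pi$ and $\gamma$ at typical points.* Put $\iota=\lambda/u^6$, $\xi=\iota e^{-|\mu|^2/80}$ and $M_\beta=nPW^\beta$. Hölder's inequality gives
$$M_1^2/M_2\le M_{1/2}^2/M_1\le M_{1/4}^2/M_{1/2}.$$
For $0<\beta\le1$ we have $M_\beta\le nPy^\beta\le2M_\beta+C\gamma\le CM_\beta$, because $\gamma\le v^2\le M_\beta$. By (3) and $\Sigma\le3I$,
$$\frac{(n\pi)^2}{v^2}\le Cn\frac{(Py^{1/4})^2}{Py^{1/2}}\le C\lambda\exp\{-\tfrac12\mu^T(I+3\Sigma)^{-1}(I+\Sigma)^{-1}\mu\}\le Cu^6\xi.$$
Also $v^4\le M_1M_3\le Cn\pi\gamma$. Therefore
$$n\pi\le Cu^4\sqrt\xi,\qquad\gamma\ge cu^4/(n\pi)\ge c/\sqrt\xi.\tag{17}$$

*Step 5: a sharp bound at typical points.* Let $\Delta'=\Delta+|H-\mathbb E_QH|/u$. By Step 1 and (17), $\|\Delta'\|_{k,Q}\le C(1+\gamma)(1+\xi)^\varepsilon$ for every $\varepsilon\le1/4$. By (15),
$$1+|v-u|\le C(1+|H-U|)(1+\Delta').$$
It follows from (14) that
$$(1+|v-u|)^2J\le Ce^{-U-\gamma}\,\mathbb E_Q\big[e^{-|H-U|/2}(1+\Delta')^{D+3}\big].$$

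Split the sample, and proportionally the term $n\pi$, into two halves. Then $H=H_1+H_2$ and $\Delta'\le\Delta_1'+\Delta_2'$, and each $\Delta_j'$ obeys the same moment bound as $\Delta'$. Each $H_j$ has bounded summands and variance of order $u^2$. The Berry–Esseen theorem thus gives $\sup_a\mathbb E_Qe^{-|H_j-a|/2}\le C/u$. In the term containing $\Delta_j'$, apply this bound to the other half. We obtain
$$J\le\frac{Ce^{-U}}{u(1+|v-u|)^2}\,e^{-\gamma/2}\sqrt{1+\xi}.$$

*Step 6: integration.* At typical points, $\partial v^2/\partial\log\pi=2v^2-2M_3\ge v^2$. So the integral of $(1+|v-u|)^{-2}$ over the typical values of $\log\pi$ is at most $C/u$.

For $t\in\mathcal K_{R/2}$, (12) gives $v^2=(\pi/\pi_t)^2u^2+O(1)$ when $\pi/\pi_t$ is bounded, and $v$ increases with $\pi$. Typical points with such $t$ therefore have $\pi/\pi_t\in[\frac13,3]$, and belong to none of our cubes.

Let $G_n(t)$ be the supremum of $e^{-\gamma/2}\sqrt{1+\xi}$ over typical $\pi$, and zero if there is none. By (1) and (4),
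$$\mathbb P(E_R)\le o(1)+C\int_{t\notin\mathcal K_{R/2}}G_n\,\iota^{-d-1}\,d\iota\,d\mathbf e\,d\Sigma'\,d\mu.$$
By Step 3 and (17), $G_n\le e^{-c/\sqrt\xi}\sqrt{1+\xi}\,\mathbf 1\{\Sigma'\le3I\}$. This bound is integrable, since $\iota^{-d-1}d\iota=e^{-d|\mu|^2/80}\xi^{-d-1}d\xi$.

Fix $(\iota,\mathbf e,\Sigma',\mu)$ such that $\Sigma'$ has an eigenvalue above $3/2$. We claim that $G_n\to0$. Otherwise $\gamma$ stays bounded along a sequence of typical points, and $n\pi\ge cu^4$ by (17). Substitute $x=\mu+\Sigma^{1/2}x'$ in the inequality $\gamma\ge nPr(cu^4f_t/(nf))$. Fatou's lemma, with $\Sigma'$ extended by zero on $\mathbf e$, gives the contradiction
$$\liminf\gamma\ge c\int\exp\{|\mu+\Sigma'^{1/2}x'|^2-\tfrac32|x'|^2\}\,dx'=\infty.$$
The windows exhaust the remaining parameters up to a null set, so dominated convergence completes the proof. ∎

## 4 Asymptotic Distribution of the High Local Maxima

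Fix $R$. In this section, distances, volumes, charts and $\rho$ refer to the parameter $t^\sharp$. Thus $nP[y_sy_t]=u^2\rho(s,t)$. Balls of a fixed small radius centred in $\mathcal K_R$ lie in $\mathcal K_{2R}$.

Put $K(t)=H(\pi_t,t)$ and $\gamma_t=nPr(y_t)$. By (12),
$$\gamma_t=\tfrac13nPy_t^3+o(1)=O(1).$$
Using (5), choose $L=C_0\log u$ so that $\rho(s,t)\le u^{-6}$ whenever $\mathrm{dist}(s,t)\ge L/2$. Let $\mathcal S_t$ be the event
$$\big|\nabla^j\{K-u^2\rho(\cdot,t)+U\}\big|\le u^{3/2}\quad\text{on }B(t,2L)\cap\mathcal K_{2R},\qquad j=0,1,2.$$

**Lemma 3.** *Fix $l\ge1$ and $\delta\in\mathbb R$. Let $A_t=\{K(t)>U+\delta_n,\ |\nabla K(t)|\le b_n\}$, where $\delta_n\to\delta$ and $b_n\to1$. Uniformly over $t_1,\dots,t_l\in\mathcal K_{2R}$ at mutual distances at least $L/2$,*
$$\mathbb P\Big(\bigcap_jA_{t_j}\Big)\sim\prod_j\frac{\omega_D\,e^{-U-\delta-\gamma_{t_j}}}{(2\varpi u^2)^{(D+1)/2}},$$
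*where $\omega_D$ is the volume of the Euclidean unit ball. If the distances are at least $3L$, the same holds with $A_t\cap\mathcal S_t$ in place of $A_t$.*

*Proof.* Let $h_j=h(y_{t_j})$, and let $Q$ have $P$-density proportional to $\exp\sum h_j$. We have $0\le e^{h(y)}-1\le\min(y,C)$, and $nP[y_{t_i}y_{t_j}]\to0$ for $i\ne j$. Hence
$$\mathbb EF=e^{-\sum\gamma_{t_j}+o(1)}\,\mathbb E_Q\big[e^{-\sum K(t_j)}F\big],\qquad F\ge0.\tag{18}$$

For $s\in\mathcal K_{4R}$ and $|\alpha|\ge0$,
$$\mathbb E_Q\partial^\alpha K(s)=nP\,\partial^\alpha\{h(y_s)-y_s\}+nP\big[(e^{\sum h_j}-1)\,\partial^\alpha h(y_s)\big]+o(1).$$
Now $h(y)=y-y^2/2+O(y^3)$ on $[0,\infty)$, and the remainder keeps this order under powers of $y\partial_y$. All cubic terms contribute $O(1)$, by (12) and Hölder's inequality. Therefore
$$\mathbb E_Q\partial^\alpha K(s)=\partial^\alpha\Big\{u^2\sum_j\rho(s,t_j)-U\Big\}+O(1).\tag{19}$$
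In the same way,
$$\mathrm{Cov}_Q\big(\partial^\alpha K(s),\partial^{\alpha'}K(t)\big)=u^2\partial_s^\alpha\partial_t^{\alpha'}\rho(s,t)+O(1).$$
By (5) and (12), Lemma 2 applies under $Q$ to $(K(t_j)-U,\nabla K(t_j))_{j\le l}$, written in orthonormal frames. Together with (18), this gives the first claim. The bound on unit cubes controls the tail of the exponential weight, and uniformity follows because the sequence of tuples is arbitrary.

By Rosenthal's inequality, all centred $L^k(Q)$ norms of $\partial^\alpha K(s)$ are $O(u)$. Each set $B(t_j,2L)\cap\mathcal K_{2R}$ is covered by $u^C$ small cubes in $\mathcal K_{4R}$. If the distances are at least $3L$, the other $t_i$ contribute $o(1)$ to (19) on these cubes. So (6) and Markov's inequality give
$$Q(\mathcal S_{t_j}^c)=O(u^{-k})\quad\text{for every }k.\tag{20}$$
By (18), imposing these events changes the probability by $O(e^{-lU}u^{-k})$, which is negligible. ∎

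Call $\tau\in\mathcal K_R$ a *peak* if it is the unique maximiser of $K$ on $B(\tau,L)\cap\mathcal K_{2R}$, and $\|u^{-2}\nabla^2K+I\|\le u^{-1/4}$ on $B(\tau,u^{-2})$. Distinct peaks are more than $L$ apart.

**Lemma 4.** *Let $t\in\mathcal K_R$ and assume $\mathcal S_t$. Then $K$ has a unique maximiser $\tau$ on $B(t,2L)\cap\mathcal K_{2R}$, and*
$$\mathrm{dist}(t,\tau)\le\frac{|\nabla K(t)|}{u^2(1-u^{-1/4})}\le Cu^{-1/2}.$$
*If $\tau\in\mathcal K_R$, it is a peak.*

*Proof.* Near $t$ we have $u^{-2}\nabla^2K(s)=-I+O(\mathrm{dist}(s,t)+u^{-1/2})$. So $\nabla^2K\le-u^2I/2$ on a fixed small ball around $t$. Outside that ball $\rho(\cdot,t)\le1-c$, and therefore $K<K(t)$. Since $|\nabla K(t)|\le u^{3/2}$, the maximiser is unique and lies within $Cu^{-1/2}$ of $t$. At such distances the Hessian error is at most $u^{-1/4}$. Integrate the Hessian along the geodesic from $\tau$ to $t$ to conclude. ∎

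**Proposition 3.** *The number $N_\delta$ of peaks with $K>U+\delta$ converges in law to a Poisson variable with mean $e^{-\delta}\Lambda_R$. Moreover, $\Lambda_R\to e^{-z}$ as $R\to\infty$.*

*Proof.* We first evaluate
$$\Lambda_R=\lim_n\,(2\varpi)^{-(D+1)/2}u^{D-1}e^{-U}\int_{\mathcal K_R}e^{-\gamma_t}\,d\mathrm{vol}.$$
Use (4) for $(m,S)$, now with $\iota=n|S|^{1/2}/u^6$. By (3) with $\beta=3/2$,
$$\gamma_t=(9\iota A)^{-1/2}+o(1),\qquad A=2^{-d}|3I-S|\exp\{-\tfrac32m^T(3I-S)^{-1}m\}.$$
The smallest eigenvalue of $S$ tends to zero. In the coordinates $(\iota,\mathbf e,S',m)$, the windows converge to compact sets with null boundaries, which exhaust $\{\iota>0,\ 0<S'<3I\}$ as $R\to\infty$. By (1), the limit $\Lambda_R$ exists and is continuous in $R$.

With the smallest eigenvalue set to zero,
$$\int_0^\infty e^{-(9\iota A)^{-1/2}}\iota^{-d-1}\,d\iota=2(2d-1)!\,(9A)^d,$$
$$\iint A^d\,dm\,dS'=(3/2)^{d^2}(2\varpi/d)^{d/2}\,3^{d(d-1)/2}B_d.$$
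The remaining factor is $(2\varpi)^{-(D+1)/2}2^{1-D-d/2}\varpi^{d/2}/\Gamma(d/2)$, and the resulting constant is $C_d$. Hence $\Lambda_R\to e^{-z}$ by (1).

We now compute the factorial moments. Write $(N_\delta)_l=N_\delta(N_\delta-1)\cdots(N_\delta-l+1)$, and let $\nu\sim\omega_Du^{-2D}$ be the volume of a ball of radius $u^{-2}$.

Every point within $u^{-2}$ of a counted peak satisfies $A_t$ with $\delta_n=\delta-u^{-2}$ and $b_n=1+u^{-1/4}$. Thus
$$\nu^l(N_\delta)_l\le\int\prod_j\mathbf 1_{A_{t_j}}\,d\mathrm{vol}^{\otimes l}.$$
Here the integral is over $L/2$-separated tuples in $\mathcal K_{R+\varepsilon}$, for any fixed small $\varepsilon>0$.

Conversely, take $\delta_n=\delta$ and $b_n=1-u^{-1/4}$. By Lemma 4,
$$\nu^l(N_\delta)_l\ge\int\prod_j\mathbf 1_{A_{t_j}\cap\mathcal S_{t_j}}\,d\mathrm{vol}^{\otimes l},$$
where the integral is over $3L$-separated tuples in $\mathcal K_{R-\varepsilon}$.

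By (4) and (5), the tuples that are not separated form a fraction at most $u^Cn^{-d}$ of all tuples. Take expectations, apply Lemma 3, and let $\varepsilon\to0$. This gives $\mathbb E(N_\delta)_l\to(e^{-\delta}\Lambda_R)^l$ for every $l$, which proves the Poisson limit. ∎

## 5 Asymptotic Distribution of the Supremum and Power of the Test

Two lemmas transfer the result from $K$ to $T_n$. We keep the conventions of Section 4, and put $Z_j(t)=\sum_iw(y_t(X_i))^j$.

**Lemma 5.** *W.h.p., the following statements hold for all $t\in\mathcal K_R$.*

*(i) If $H(\kappa\pi_t,t)\ge U-1$ for some $\kappa\in[\frac14,4]$, then $|Z_2(t)-u^2|\le\sqrt u$ and $Z_3(t)\le\sqrt u$.*

*(ii) If $K(t)\ge U-1$, then $\mathcal S_t$ holds and $K(t)\le U+\sqrt u$.*

*Proof.* For (i), cover the range of $(\log\kappa,t)$ by cubes of side $1/u$. Let $F_{\mathcal C}$ be the event that the conclusion fails somewhere in the cube $\mathcal C$. The moments of $\Delta$ are bounded by powers of $u$. Multiplying (7) by $\mathbf 1_{F_{\mathcal C}}$ and using (14) gives
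$$\mathbb P\big(\sup_{\mathcal C}H\ge U-1,\ F_{\mathcal C}\big)\le u^Ce^{-U}\sup_QQ(F_{\mathcal C})^{1/2},$$
where $Q$ ranges over the tilted laws at points of $\mathcal C$. There are at most $n^du^C$ cubes. By (1), it suffices to show that $Q(F_{\mathcal C})=O(u^{-k})$ for every $k$.

Since $nPy_t^2=u^2$ identically, (12) and Rosenthal's inequality show that $Z_2-u^2$, $Z_3$ and their derivatives have bounded $L^k(Q)$ norms. Then (6) and Markov's inequality prove (i).

For $\mathcal S_t$, use the same argument with $\kappa=1$, together with the proof of (20). Moving $t$ within a cube changes $u^2\rho(\cdot,t)$ and its derivatives by only $O(u)$.

Finally, (7) and (14) at level $U+\sqrt u$ bound the probability that $K$ exceeds this level on $\mathcal K_R$ by $u^Ce^{-\sqrt u}$. ∎

**Lemma 6.** *Work on the event in (2), and let $t\in\mathcal K_R$ satisfy the conclusion of Lemma 5(i). Assume either that $T_n(t)=u$ and $\hat\pi(t)/\pi_t\in[\frac14,4]$, or that $|K(t)-U|\le\sqrt u$. Then $T_n(t)^2/2=K(t)+o(1)$, uniformly.*

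*Proof.* Write $K=G+Z_2/2$, where $G=Z_1-n\pi_t$. We have $w(\kappa y)=\kappa w(y)/\{1+(\kappa-1)w(y)\}$. So, for $\kappa\in[\frac14,4]$,
$$\sum_iw(\kappa y_t(X_i))-n\kappa\pi_t=\kappa\{G-(\kappa-1)Z_2\}+O(|\kappa-1|Z_3),\tag{21}$$
$$\sum_iw(\kappa y_t(X_i))^2=\kappa^2Z_2+O(|\kappa-1|Z_3).\tag{22}$$

Under the second assumption, $G=O(\sqrt u)$. The derivative of the log-likelihood has the sign of $\sum p_i-n\pi$. By (10) and (21), it is positive at $\kappa=1/4$ and negative at $\kappa=4$. Thus $\kappa=\hat\pi(t)/\pi_t$ lies in $[\frac14,4]$ under either assumption.

At this value, (11) shows that the left sides of (21) and (22) are $o(1)$ and $T_n(t)^2+o(1)$. It follows that $\kappa-1=O(u^{-3/2})$, by (22) under the first assumption and by (21) under the second. Therefore
$$K(t)-T_n(t)^2/2=-(\kappa-1)^2Z_2/2+o(1)=o(1).\qquad∎$$

**Theorem 1.** *Assume $H_0$ and $\sqrt n(\tilde\theta_1-\theta_1^*)=O_P(1)$. For every $d\ge1$, $b\in(0,1)$ and $z\in\mathbb R$,*
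$$\mathbb P(T_n^2\le c_n+2z)\longrightarrow\exp(-e^{-z}).$$

*Proof.* Fix $\delta\in(0,1)$. By Lemmas 5 and 6, w.h.p. every peak $\tau$ with $K(\tau)>U+\delta$ has $T_n(\tau)>u$. Proposition 3 gives
$$\liminf\mathbb P(T_n>u)\ge1-\exp(-e^{-\delta}\Lambda_R).$$

Conversely, suppose that $T_n>u$. Since $T_n(\cdot)$ is continuous on a connected set and vanishes at $\tilde\theta_1$, there is a $t$ with $T_n(t)=u$. By Propositions 1 and 2, outside an event of limiting probability at most $\varepsilon_R\to0$, we have
$$t\in\mathcal K_{R/2},\qquad\hat\pi(t)/\pi_t\in[\tfrac14,4],\qquad H(\hat\pi(t),t)\ge U-1.$$
Lemmas 5(i) and 6 give $K(t)=U+o(1)$. Lemmas 5(ii) and 4 then provide a peak higher than $U-\delta$. Hence
$$\limsup\mathbb P(T_n>u)\le1-\exp(-e^{\delta}\Lambda_R)+\varepsilon_R.$$
Let $\delta\to0$ and $R\to\infty$. ∎

The next result shows that the term $2d\log n$ is intrinsic to the testing problem. Let $\mathcal G_n(a)$ be the set of mixtures $g=(1-\pi)f+\pi f_t$, with $0<\pi\le b$ and $t\in\Theta_2$, such that
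$$n\chi^2(f,g)\ge a\log n,\qquad\chi^2(f,g)=\int(g-f)^2/g.$$

**Theorem 2.** *Assume that $\theta_1^*$ is known, and take $\tilde\theta_1=\theta_1^*$.*

*(i) If $a>2d$, then for every $z$ the test $\{T_n^2>c_n+2z\}$ has power tending to one uniformly over $\mathcal G_n(a)$.*

*(ii) If $0<a<2d$, every test of asymptotic level $\alpha$ has minimal power at most $\alpha+o(1)$ over $\mathcal G_n(a)$.*

*Proof.* (i) Put $Y=g/f-1\ge-b$. Fix $\kappa\in(0,1)$ and let $V=w(\kappa Y)$, which is bounded. Then
$$\mathbb E_gV=\kappa(1-\kappa)P\frac{Y^2}{1+\kappa Y}.$$
Both this quantity and $\mathbb E_gV^2$ are of the order of $\chi^2(f,g)=\mathbb E_gw(Y)^2$. By Chebyshev's inequality, $\sum V_i>0$ w.h.p., so $\hat\pi(t)\ge\kappa\pi$.

The quantity $|w(\kappa Y)|$ increases with $\kappa$, and is at least $\kappa'|w(Y)|$ with $\kappa'=\kappa(1-b)/(1-\kappa b)$. Thus, uniformly over $\mathcal G_n(a)$,
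$$T_n^2\ge\sum V_i^2\ge(1+o_P(1))\,\kappa'^2a\log n.$$
Take $\kappa$ close to one.

(ii) We use the truncated second moment method, as in [11]. Choose $a'\in(a,2d)$, and define $\mathcal K_2$, $\pi_t$, $U$ and $L$ with $u^2=a'\log n$. Let $g_t=(1+y_t-\pi_t)f$, with sample likelihood ratio $\mathcal L_t$. By (12), $n\chi^2(f,g_t)=u^2+O(1)$, so $g_t\in\mathcal G_n(a)$. Also by (12), under $g_t$ the variable $\log\mathcal L_t$ has mean $U+O(1)$ and variance $O(u^2)$.

Let $\bar{\mathcal L}$ be the volume average of $\mathcal L_t\mathbf 1\{\log\mathcal L_t\le U+u^{3/2}\}$ over $\mathcal K_2$. Then $\mathbb E\bar{\mathcal L}\to1$. Pairs at distance at least $L$ satisfy
$$\mathbb E\mathcal L_s\mathcal L_t\le e^{u^2\rho(s,t)}=1+o(1).$$
The other pairs contribute at most $u^Cn^{-d}e^{U+u^{3/2}}=o(1)$ to $\mathbb E\bar{\mathcal L}^2$. So $\bar{\mathcal L}\to1$ in $L^2$, and the untruncated average tends to one in $L^1$. The average power of any test over these alternatives therefore differs from its level by $o(1)$. ∎

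## 6 Algorithm

By Theorem 1, the following test has asymptotic level $\alpha$.

**Algorithm 1: one Gaussian component against two unrestricted components**

*Input:* $X_1,\dots,X_n\in\mathbb R^d$, $b\in(0,1)$, $\alpha\in(0,1)$.

1. Let $\tilde\theta_1$ be the empirical mean and covariance matrix, or $\theta_1^*$ if it is known.
2. Compute $T_n$ from Definition 1.
3. Reject $H_0$ if $T_n^2>c_n-2\log(-\log(1-\alpha))$.

For both choices in Step 1, affine invariance makes the null law of $T_n$ independent of $\theta_1^*$. The convergence is therefore uniform over $H_0$.

We prove no rate of convergence, and extreme value limits are usually approached slowly. For moderate $n$, the exact quantile of $T_n^2$ can instead be simulated from standard Gaussian samples. By Theorem 1, the exact quantile differs from the threshold in Step 3 by $o(1)$. The maximisation over $t$ in Step 2 is not concave, and we do not address its computational cost.
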